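# A tail criterion for moment convergence of bootstrap M-estimators on unbounded parameter spaces

Claude

*Autonomous unpublished manuscript*

**Summary:** Kato (2011) bounded the moments of order less than $s$ of a bootstrap M-estimator, assuming quadratic growth of the criterion and envelopes with $s>2$ moments. His hypotheses force the parameter space to be bounded. We show that they give uniform integrability at order $2s-2$, and in general at no higher order. Our main theorem allows an unbounded parameter space. It uses Kato's hypotheses only near the true value and with $s=2$. Far from the true value it assumes linear growth, a square integrable lower bound on slopes, a VC condition and non-degeneracy of the minimizer. The conditional moments are then bounded in probability either for every order or for none, and a tail condition on one observation decides which. For quantile regression over all of $\mathbb R^d$, under mild design conditions and given distributional consistency, this yields a necessary and sufficient condition for consistency of the bootstrap variance estimator.

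*AMS subject classification:* 62F40, 62E20

*Key words and phrases:* Bootstrap, M-estimator, uniform integrability, quantile regression, geometric median

## 1 Introduction

Bootstrap standard errors are conditional moments of a resampled estimator. A limit theorem for the bootstrap distribution does not justify them, because very rare resamples can dominate a moment. In general such a theorem shows only that the resulting inference is conservative (Hahn and Liao, 2021). This paper asks when the moments of a bootstrap M-estimator converge, and in particular what replaces boundedness of the parameter space.

The closest earlier result is Theorem 2.2 of Kato (2011), a bootstrap counterpart of Nishiyama (2010). It assumes that the population criterion grows quadratically on the whole parameter space and that the increments of the loss have envelopes with $s>2$ moments. It concludes that the unconditional moments of order less than $s$ are bounded. Cheng (2015) extended this to exchangeable weights and semiparametric models, again under global quadratic growth. Hagemann (2017) treated a wild bootstrap for clustered quantile regression on a compact parameter space. A Lipschitz loss cannot grow quadratically on an unbounded set, so these results do not cover ordinary, unconstrained quantile regression. Kato (2011, Sec. 3.1) left open whether a moment condition on the response could replace compactness.

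More is known for sample quantiles. Ghosh et al. (1984) showed that the bootstrap variance can be inconsistent, and that any finite moment of positive order prevents this. Babu (1986) weakened the requirement to a logarithmic moment. Banerjee and Chakrabarty (2025) gave a sufficient condition for the $m$ out of $n$ bootstrap.

We improve Kato's theorem in two ways. Theorem 2.2 keeps his hypotheses and raises the order from less than $s$ to $2s-2$, which is best possible. Theorem 2.3, the main result, removes global quadratic growth and boundedness. Under the local conditions (A1), the far-field conditions (A2)–(A3) and the non-degeneracy condition (N) below, it gives a necessary and sufficient condition for the conditional moments to be bounded in probability. The condition is the same for all orders, and the loss need not be convex or smooth.

In Section 3 we apply this to quantile regression of $Y$ on $Z$. We assume local quadratic identification, square integrable nonzero regressors, a weak condition on their determinants and a convention for rank-deficient resamples. Given distributional consistency, the bootstrap variance estimator is then consistent whenever $E[(1+\|Z\|)\log^+|Y|]<\infty$, which answers Kato's question. The exact condition depends on the design. For bounded regressors with an intercept it reads $\Pr(\log|Y|>t)=o(L(t)/t)$, where $L(t)=\log t$ if there are no covariates, $L(t)=\log\log t$ if the covariates have a bounded density, and $L(t)=1$ if there is a dummy variable.

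Several ideas are borrowed. Near the true value we use the peeling argument of van der Vaart and Wellner (1996, Theorem 3.2.5), as Nishiyama and Kato do. Theorem 2.2 adds a truncation in the manner of Fuk and Nagaev (1971). Weighing a small escape probability against the range of the bootstrap statistic goes back to Ghosh et al. (1984) and Shao (1990). Stromberg (1997) and Singh (1998) studied the damage done by resamples that repeat an outlier. Our contribution is to bound the probability of such resamples from above and below, matching up to constants in the exponent, for general M-estimators.

Section 2 contains the two theorems and their proofs. Section 3 treats quantile regression and the geometric median.

## 2 Main result

Let $X,X_1,X_2,\dots$ be independent with law $P$. Let $\Theta\subset\mathbb R^d$ be a Borel set, and let $m_\theta(x)$ be real valued and jointly measurable. We translate the true value $\theta_0\in\Theta$ to the origin and put $f_\theta=m_\theta-m_0$. We write $Qf=\int f\,dQ$ and $\|Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf|$, and $f^+,f^-$ for positive and negative parts.

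Let $\mathbb P_n$ be the empirical measure, and let $\mathbb P_n^*$ be the empirical measure of $n$ independent draws $X_1^*,\dots,X_n^*$ from $\mathbb P_n$. A *resample* is identified with its multiplicities $(W_1,\dots,W_n)$. Probability and expectation given the data are denoted by $P_W$ and $E_W$. We assume that measurable minimizers $\hat\theta_n$ of $\mathbb P_nf_\theta$ and $\hat\theta_n^*$ of $\mathbb P_n^*f_\theta$ exist and have been chosen, and we put
$$T_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n).$$

As in Kato (2011), the classes below are image admissible Suslin (Dudley, 1999, Sec. 5.3), so suprema are measurable after completion. For a class $\mathcal F$ with envelope $H$, let
$$J(1,\mathcal F)=\sup_Q\int_0^1\{1+\log N(\epsilon\|H\|_{Q,2},\mathcal F,L_2(Q))\}^{1/2}d\epsilon,$$
where $Q$ ranges over finitely supported laws with $QH^2>0$. Constants $C$ may change from line to line.

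**Lemma 2.1** *Let $J(1,\mathcal F)\le J$, $PH^2<\infty$ and $k\ge2$. With $C$ depending only on $J$ and $k$:*

(a) $E\|\sqrt n(\mathbb P_n-P)\|_{\mathcal F}^k\le C\{(PH^2)^{k/2}+n^{1-k/2}PH^k\}$.

(b) $E_W\|\sqrt n(\mathbb P_n^*-\mathbb P_n)\|_{\mathcal F}^k\le C(\mathbb P_nH^2)^{k/2}$.

(c) *For $t>0$ and $Q=\mathbb P_n$ or $Q=\mathbb P_n^*$,*
$$\Pr(\|Q-P\|_{\mathcal F}>t)\le C\Big[\Big(\frac{PH^2}{nt^2}\Big)^{k/2}+nP\min\Big\{1,\Big(\frac H{nt}\Big)^k\Big\}\Big].$$

**Proof:** Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the left side of (a) by $CE(\mathbb P_nH^2)^{k/2}$. Rosenthal's inequality for nonnegative summands gives
$$E(\mathbb P_nH^2)^{k/2}\le C\{(PH^2)^{k/2}+n^{1-k/2}PH^k\}.\tag{2.1}$$
This proves (a). For (b), apply (a) with $\mathbb P_n$ in place of $P$ and use $\sum_iH(X_i)^k\le\{\sum_iH(X_i)^2\}^{k/2}$.

For (c) we may assume $nt^2\ge2PH^2$. Put $A=\{H\le nt\}$ and $\mathcal F_A=\{f1_A:f\in\mathcal F\}$, with envelope $H1_A$. Conditioning the measures in the entropy integral on $A$ shows that $J(1,\mathcal F_A)\le J$. Also $PH1_{A^c}\le PH^2/(nt)\le t/2$. Hence the probability in (c) is at most $nP(A^c)+\Pr(\|Q-P\|_{\mathcal F_A}>t/2)$. Apply Markov's inequality, together with (a), (b) and (2.1) for $\mathcal F_A$. $\square$

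Kato's hypotheses, with his $p+\epsilon$ written as $s$, are the following.

**(i)** There is $c>0$ such that $Pf_\theta\ge c\|\theta\|^2$ for all $\theta\in\Theta$.

**(ii)** For every $\delta>0$, the class $\mathcal M_\delta=\{f_\theta:\theta\in\Theta,\|\theta\|\le\delta\}$ has an envelope $M_\delta$ with $PM_\delta^s\le C\delta^s$ and $J(1,\mathcal M_\delta)\le C$, where $C$ does not depend on $\delta$.

Together they give $c\|\theta\|^2\le PM_{\|\theta\|}\le C\|\theta\|$, so they imply that $\Theta$ is bounded.

**Theorem 2.2** *Suppose that (i) and (ii) hold with $s>2$. Then $\{\|T_n^*\|^{2s-2}:n\ge1\}$ is uniformly integrable. For each $s>2$ there is an example satisfying (i) and (ii) in which $E\|T_n^*\|^q\to\infty$ for every $q>2s-2$.*

We now allow $\Theta$ to be unbounded. We assume that the following hold for some $R,c>0$.

**(A1)** Conditions (i) and (ii) hold with $s=2$ and with $\Theta$ replaced by $\{\theta\in\Theta:\|\theta\|\le R\}$.

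**(A2)** There is $F\ge0$ with $PF^2<\infty$ such that, for all $\theta\in\Theta$ with $\|\theta\|>R$,
$$f_\theta\ge-F\|\theta\|\qquad\text{and}\qquad P\min\{f_\theta/\|\theta\|,F\}\ge c.$$

**(A3)** The sets $\{x:f_\theta(x)\ge t\}$, for $\theta\in\Theta$, $\|\theta\|>R$ and $t\in\mathbb R$, form a VC class $\mathcal C$.

For $\|\theta\|>R$, $g>0$ and $n\ge3$, define
$$I_n(\theta,g)=n\min\big\{\log n,\ -\log P\big[n^{-f_\theta^+/g}\big]\big\},$$
$$\Gamma_n(x)=\sup\Big\{\frac{\log g}{I_n(\theta,g)}:\ \theta\in\Theta,\ \|\theta\|>R,\ g=-f_\theta(x)>1\Big\},$$
with $\sup\emptyset=0$. Here $g$ is what the observation $x$ gains when the parameter moves from $0$ to $\theta$. The quantity $I_n$ is the exponential cost of a resample in which copies of $x$ outweigh the losses of the other draws. The tail condition is

**(T)** $nP(\Gamma_n>\epsilon)\to0$ for every $\epsilon>0$.

A minimizer may also be far away without any observation gaining much. This can happen when the resampled criterion is constant along a line. Put $g_n(\theta)=\max_{i\le n}f_\theta^-(X_i)$, and call a resample *flat* if $g_n(\hat\theta_n^*)\le\|\hat\theta_n^*\|^{1/2}$. Let $\Lambda_n$ be the maximum of $\log^+\|\hat\theta_n^*\|$ over flat resamples, or zero if there are none. Put
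$$\pi_n=\sup\{P(f_\theta<\|\theta\|^{3/4}):\theta\in\Theta,\ \|\theta\|>e^{n^{1/3}}\},\qquad \ell_n=\min\{\log n,-\log\pi_n\}.$$
The non-degeneracy condition is

**(N)** $\Lambda_n=o_p(n\ell_n)$.

We shall see that $\liminf\ell_n>0$, so $\Lambda_n=o_p(n)$ is always enough.

**Theorem 2.3** *Suppose that (A1)–(A3) hold.*

(a) *If (T) and (N) hold, then $E_W\|T_n^*\|^q=O_p(1)$ for every $q>0$.*

(b) *If (T) fails, there is $c'>0$ such that, for every $q>0$,*
$$\limsup_{n\to\infty}\Pr\big(E_W\|T_n^*\|^q>e^{c'\sqrt n}\big)>0.$$

(c) *If $E_W\|T_n^*\|^q=O_p(1)$ for every $q>0$, then $\Lambda_n=o_p(n\log n)$.*

*In particular, under (N), the bound $E_W\|T_n^*\|^q=O_p(1)$ holds for some $q>0$ if and only if it holds for all $q>0$, and if and only if (T) holds. If $\liminf\ell_n/\log n>0$, it holds for all $q>0$ if and only if both (T) and (N) hold.*

**Remark 2.4** Under Kato's hypotheses, even with $s=2$, we can take $R$ so large that (A2), (A3), (T) and (N) hold trivially. If $\Theta$ and $\theta\mapsto m_\theta(x)$ are convex, then (A1) implies (A2) with $F=M_R/R$, because $f_\theta/\|\theta\|\ge f_{R\theta/\|\theta\|}/R$ for $\|\theta\|>R$. Without convexity, (A1) and (A2) hold if $|m_\theta-m_{\theta'}|\le F\|\theta-\theta'\|$ with $PF^2<\infty$ and $Pf_\theta\ge c\min\{\|\theta\|^2,\|\theta\|\}$.

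To see what the theorems say about moment estimators, suppose that the conditional law of $T_n^*$ converges weakly in probability to $N(0,\Sigma)$. By Lemma 2.1 of Kato (2011), if a scalar bootstrap statistic converges in this sense and its $q$th absolute conditional moment is $O_p(1)$, then its conditional moments of integer order below $q$ converge in probability. Apply this to linear forms in $T_n^*$. Under (A1)–(A3) and (N), we find that $E_W[T_n^*T_n^{*\prime}]\to\Sigma$ in probability if and only if (T) holds. In that case the conditional expectation of every polynomial in $T_n^*$ converges. Under Kato's hypotheses, Theorem 2.2 gives convergence in $L_1$ for polynomials of degree at most $2s-2$.

Both proofs use the shells $S_j=\{\theta:\delta_j/2<\|\theta\|\le\delta_j\}$, where $\delta_j=2^j/\sqrt n$ and $j\ge1$. Let $(\tilde\theta,Q)$ be either $(\hat\theta_n,\mathbb P_n)$ or $(\hat\theta_n^*,\mathbb P_n^*)$. Since $Qf_{\tilde\theta}\le0$, condition (i) gives
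$$\tilde\theta\in S_j\quad\Longrightarrow\quad\|Q-P\|_{\mathcal M_{\delta_j}}>c\delta_j^2/4.\tag{2.2}$$

**Proof of Theorem 2.2:** Put $q=2s-2$ and $T=\sqrt n\|\tilde\theta\|$. Fix $k>q$, and let $R$ bound the norms in $\Theta$. By (2.2), Lemma 2.1(c) and $\min(1,v^k)\le v^s$,
$$\Pr(\tilde\theta\in S_j)\le C(2^{-jk}+n^{1-s}\delta_j^{-s}).$$
Since $2^{jq}n^{1-s}\delta_j^{-s}=\delta_j^{s-2}$, summing over shells gives, for every integer $L\ge1$ and every $\eta>0$,
$$E[T^q;\,T>2^L,\ \|\tilde\theta\|\le\eta]\le C(2^{-L(k-q)}+\eta^{s-2}).$$
If $\|\tilde\theta\|>\eta$, then $\|Q-P\|_{\mathcal M_R}>c\eta^2$. By Lemma 2.1(c), this has probability at most
$$C_\eta\big[n^{-k/2}+nP\min\{1,(M_R/n)^k\}\big]=o(n^{1-s}).$$
The last step uses $k/2>s-1$ and dominated convergence: $n^s\min\{1,(M_R/n)^k\}$ is at most $M_R^s$ and tends to zero. As $T^q\le R^qn^{s-1}$, we obtain $E[T^q;\|\tilde\theta\|>\eta]\to0$. Let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. Each $T$ is bounded, so $T^q$ is uniformly integrable for both estimators. The first assertion follows.

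For the example, take $\Theta=[-1,1]$ and $m_\theta(x)=\theta^2/2-\theta x$. Let $X$ be symmetric with $\Pr(X>t)\asymp t^{-s}(\log t)^{-2}$ as $t\to\infty$. Then (i) and (ii) hold with $M_\delta=\delta(1+|x|)$, and both estimators are means clipped to $[-1,1]$. Consider the event that $X_i>2n$, $W_i=0$, and
$$\max_{j\ne i}|X_j|\le n,\qquad\Big|\sum_{j\ne i}X_j\Big|\le n/2,\qquad\Big|\sum_{j\ne i}W_jX_j\Big|\le n/2.$$
These events are disjoint for different $i$. Since $P_W(W_i=0)\ge1/4$ for $n\ge2$, Chebyshev's inequality shows that each has probability at least $\Pr(X>2n)/8$ for large $n$. On each of them $\hat\theta_n=1$ and $|\hat\theta_n^*|\le1/2$. Thus $E|T_n^*|^q$ is at least a positive multiple of $n^{q/2+1-s}(\log n)^{-2}$, for every $q>0$. $\square$

**Proof of Theorem 2.3:** Throughout, $n$ is large, and the required size does not depend on $\theta$ or $x$.

*Step 0: Preliminaries.* Enlarging $F$ preserves (A2), so assume $F\ge M_R$. Then
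$$f_\theta\ge-F(1+\|\theta\|)\qquad\text{for all }\theta\in\Theta.\tag{2.3}$$
Choose $K>0$ such that $\bar F=F1\{F>K\}$ satisfies $P\bar F\le c/8$. For $\|\theta\|>R$, let $\psi_\theta$ be $f_\theta/\|\theta\|$ clipped to $[-K,K]$. By (A2),
$$f_\theta/\|\theta\|\ge\psi_\theta-\bar F,\qquad P\psi_\theta\ge7c/8.\tag{2.4}$$
It follows that $7c/8\le\|\theta\|^{-1/4}+KP(f_\theta\ge\|\theta\|^{3/4})$. Hence $\limsup\pi_n<1$ and $\liminf\ell_n>0$.

By concavity, $1-e^{-uv}\ge v(1-e^{-uK})/K$ for $u>0$ and $0\le v\le K$. Taking $v=\psi_\theta^+$ gives a constant $c_1\in(0,1)$ such that
$$1-P\exp(-uf_\theta^+/\|\theta\|)\ge c_1\min(1,u),\qquad I_n(\theta,g)\ge c_1n\min\{1,\|\theta\|\log n/g\}.\tag{2.5}$$

Let $V$ be the VC dimension of $\mathcal C$, so that $\mathcal C$ has at most $(n+1)^V$ traces on the sample. By Lemma 2.1(a), $\Delta_n:=\|\mathbb P_n-P\|_{\mathcal C}=O_p(n^{-1/2})$. If $\varphi$ is monotone with values in an interval of length $L$, integration over level sets gives
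$$|(Q-P)\varphi(f_\theta)|\le L\|Q-P\|_{\mathcal C}\qquad(\|\theta\|>R)\tag{2.6}$$
for every probability measure $Q$. Let $\Omega_n$ be the event
$$\max_{i\le n}F(X_i)\le\sqrt n,\qquad\mathbb P_n\bar F\le c/6,\qquad\Delta_n\le\sqrt{(\log n)/n}.$$
Then $\Pr(\Omega_n)\to1$.

We also need an elementary inequality. If $0\le\mu<1$ and $0\le\eta\le\min\{(1-\mu)/2,n^{-1/50}\}$, then
$$-\log(\mu+\eta)\ge\tfrac1{200}\min\{\log n,-\log\mu\}.\tag{2.7}$$
For $\mu\ge1/2$, the left side is at least $(1-\mu)/2\ge-\frac14\log\mu$. For $\mu<1/2$, put $\nu=\max(\mu,n^{-1/100})\le1/2$ and note that $\mu+\eta\le\nu(1+n^{-1/100})\le\nu^{1/2}$.

*Step 1: The ball of radius $R$.* With the classes of (A1), put
$$\xi_j=\delta_j^{-1}\big\{\sqrt n\|\mathbb P_n-P\|_{\mathcal M_{\delta_j}}+(\mathbb P_nM_{\delta_j}^2)^{1/2}\big\},\qquad\Xi_n=\sum_{j\ge1}2^{-j/2}\xi_j.$$
Lemma 2.1(a) gives $E\xi_j\le C$, so $\Xi_n=O_p(1)$. By (2.2), Lemma 2.1(b) and Markov's inequality, for every $k\ge2$,
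$$P_W(\hat\theta_n^*\in S_j,\ \|\hat\theta_n^*\|\le R)\le C(2^{-j}\xi_j)^k\le C\,\Xi_n^k\,2^{-jk/2}.$$
Taking $k>2q$ shows that
$$E_W[\|\sqrt n\hat\theta_n^*\|^q;\|\hat\theta_n^*\|\le R]=O_p(1).$$
Similarly, if $\hat\theta_n\in S_j$ and $\|\hat\theta_n\|\le R$, then $2^{j/2}\le4\Xi_n/c$.

*Step 2: Leaving the ball.* By (2.4) and (2.6), for $\|\theta\|>R$,
$$Qf_\theta/\|\theta\|\ge7c/8-2K\|Q-P\|_{\mathcal C}-Q\bar F.$$
For $Q=\mathbb P_n$ this is positive on $\Omega_n$. Together with Step 1, this yields
$$\sqrt n\,\hat\theta_n=O_p(1).\tag{2.8}$$
On $\Omega_n$, the event $\|\hat\theta_n^*\|>R$ requires either $\|\mathbb P_n^*-\mathbb P_n\|_{\mathcal C}>c/(8K)$ or $\mathbb P_n^*\bar F>c/2$. By Hoeffding's inequality, the first has conditional probability at most $2(n+1)^V\exp\{-nc^2/(32K^2)\}$. Since $e^v\le1+2v$ on $[0,1]$, the second has conditional probability at most
$$e^{-c\sqrt n/2}\big(\mathbb P_ne^{\bar F/\sqrt n}\big)^n\le e^{-c\sqrt n/6}.$$
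Consequently,
$$E_W[\|\sqrt n\hat\theta_n^*\|^q;R<\|\hat\theta_n^*\|\le e^{n^{1/3}}]=o_p(1).$$

*Step 3: Distant flat resamples.* Assume (N). Suppose that a resample is flat and that $\theta=\hat\theta_n^*$ has norm greater than $e^{n^{1/3}}$. Since $\sum_jf_\theta(X_j^*)\le0$, every draw satisfies
$$f_\theta(X_j^*)\le ng_n(\theta)<\|\theta\|^{3/4}.$$
Thus all draws lie in the complement of a member of $\mathcal C$, and this complement has empirical measure at most $\pi_n+\Delta_n$. By (2.7), on $\Omega_n$ the conditional probability of such resamples is at most
$$(n+1)^V(\pi_n+\Delta_n)^n\le(n+1)^Ve^{-n\ell_n/200}.$$
Their contribution to $E_W\|\sqrt n\hat\theta_n^*\|^q$ is therefore at most $n^{q/2}(n+1)^V\exp(q\Lambda_n-n\ell_n/200)=o_p(1)$.

*Step 4: The remaining distant resamples.* Assume (T). Put $G=\sup_{\|\theta\|>R}f_\theta^-$. Since $I_n\le n\log n$, we have $\Gamma_n\ge\log^+G/(n\log n)$. Hence $P(\log G>n\log n)=o(1/n)$, and so $P(\log G>t)\le t^{-1/2}$ for large $t$. The set $B_n=\{\log G>n^{1/4}\}$ thus has probability at most $n^{-1/8}$, and the Cauchy–Schwarz inequality gives $P[(1+F)1_{B_n}]=O(n^{-1/16})$.

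Fix $\epsilon>0$. We work on the intersection of $\Omega_n$ with the event
$$\mathbb P_n[(1+F)1_{B_n}]\le n^{-1/20},\qquad\max_{i\le n}\Gamma_n(X_i)\le\epsilon,$$
whose probability tends to one.

Consider any $\theta$ with
$$r:=\|\theta\|>e^{n^{1/3}},\qquad g:=g_n(\theta)>r^{1/2}.\tag{2.9}$$
The gain $g$ is attained at a sample point. Therefore
$$g\le r\sqrt n,\qquad I_n(\theta,g)\ge\frac{\log g}\epsilon\ge\frac{\log r}{2\epsilon}.\tag{2.10}$$
Put $w=f_\theta/g$ and $\kappa=\min(1,r/g)\ge n^{-1/2}$. At sample points we have $w^-\le\min(1,Fr/g)\le(1+F)\kappa$. Outside $B_n$ we have $w^-\le1/n$. It follows that
$$\mathbb P_nw^-\le\kappa n^{-1/20}+1/n.\tag{2.11}$$

At sample points, let $\tilde w$ be $w$ rounded down to the grid
$$\mathcal G_n=\{0\}\cup\{\pm2^k:k\in\mathbb Z,\ |k|\le\lceil\log_2n\rceil\}.$$
With $\lambda=(\log n)/40$, the rounding satisfies
$$-1\le\tilde w\le w,\qquad\tilde w^-\le2w^-+1/n,\qquad e^{-\lambda\tilde w^+}\le e^{-\lambda w^+/2}+\lambda/n.$$
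Put $\mu=Pe^{-\lambda w^+/2}=P[n^{-w^+/80}]$. Using (2.6), (2.11) and $e^{\lambda v}-1\le e^\lambda v$ for $0\le v\le1$, we get
$$\mathbb P_ne^{-\lambda\tilde w}=\mathbb P_ne^{-\lambda\tilde w^+}+\mathbb P_n(e^{\lambda\tilde w^-}-1)\le\mu+\eta,\qquad\eta:=\Delta_n+3\kappa n^{-1/40}.$$
Here $\eta\le\min\{4n^{-1/40},\kappa(\sqrt{\log n}+1)\}$, whereas (2.5) gives $1-\mu\ge c_1\min\{1,\kappa(\log n)/80\}$. So (2.7) applies. By Jensen's inequality, $\mu\le(P[n^{-w^+}])^{1/80}$. With $c_2=1/16000$, Chernoff's bound and (2.10) now give
$$P_W(\mathbb P_n^*\tilde w\le0)\le(\mu+\eta)^n\le e^{-c_2I_n(\theta,g)}\le r^{-c_2/(2\epsilon)}.\tag{2.12}$$

The vector $(\tilde w(X_i))_{i\le n}$ is determined by the traces of the sets $\{f_\theta\ge ug\}$, $u\in\mathcal G_n$. As $\theta$ varies, it therefore takes at most
$$N_n=(n+1)^{V|\mathcal G_n|}=\exp\{O(\log^2n)\}$$
values, and these values depend only on the data. If $\hat\theta_n^*$ satisfies (2.9), its rounded vector satisfies $\mathbb P_n^*\tilde w\le0$. Choose $\epsilon=c_2/(2q+2)$. A union bound and (2.12) give, for all $t\ge e^{n^{1/3}}$,
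$$P_W(\|\hat\theta_n^*\|>t,\ \text{the resample is not flat})\le N_nt^{-q-1}.$$
These resamples contribute at most $(q+1)n^{q/2}N_ne^{-n^{1/3}}\to0$ to $E_W\|\sqrt n\hat\theta_n^*\|^q$. Steps 1–4 and (2.8) prove (a).

*Step 5: Necessity of (T).* Suppose that $NP(\Gamma_N>\epsilon)\ge\epsilon$ for some $\epsilon>0$ and infinitely many $N$. Fix $q>0$, and put $\gamma=\min(1,\epsilon q/5)$ and $n=\lfloor\gamma N\rfloor$. Since $I_n/n$ is nondecreasing in $n$, we have $\Gamma_n\ge\Gamma_N/\gamma$. Also $nP(F>\sqrt n)\to0$. Hence the sets
$$D_n=\{x:\Gamma_n(x)>5/q,\ F(x)\le\sqrt n\}$$
have $nP(D_n)$ bounded away from zero along a subsequence.

Fix $i\le n$ and $x\in D_n$, and condition on $X_i=x$. Choose $\theta$ with $\|\theta\|>R$ such that $g=-f_\theta(x)>1$ and $q\log g>5I$, where $I=I_n(\theta,g)$. Put $w=f_\theta^+/g$ and $\mu=P[n^{-w}]$. Since $g\le\sqrt n\|\theta\|$, (2.5) gives $1-\mu\ge c_1/\sqrt n$ and $I\ge c_1\sqrt n$. We claim that, with probability tending to one uniformly in $x$,
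$$P_W\Big(\sum_jf_\theta(X_j^*)\le-g\Big)\ge\tfrac12n^{-3}e^{-4I}.\tag{2.13}$$

If $\mu\le n^{-1/4}$, then $4I\ge n\log n$. In this case the resample consisting of $n$ copies of $x$ proves (2.13).

Otherwise $I=-n\log\mu<\frac14n\log n$. By Chebyshev's inequality, the average of $n^{-w}$ over the other $n-1$ observations is less than $\mu^2$ with probability at most $\{(n-1)\mu(1-\mu)\}^{-1}=O(n^{-1/2})$. Outside this event $\mathbb P_n[n^{-w}]\ge\mu^2$, because $w(x)=0$. Put $k=\lceil2I/\log n\rceil+2\le n$ and $S=\sum_{j>k}w(X_j^*)$. Then
$$P_W(S\le k-1)\ge E_W[n^{-S}]-n^{-(k-1)}\ge e^{-2I}(1-1/n).$$
Independently of $S$, the first $k$ draws all select observation $i$ with probability $n^{-k}\ge n^{-3}e^{-2I}$. When both events occur, $\sum_jf_\theta(X_j^*)\le-kg+gS\le-g$. This proves (2.13).

With probability tending to one, we also have $\max_jF(X_j)\le\sqrt n$. On the resamples in (2.13), minimality and (2.3) then give
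$$-g\ge\sum_jf_{\hat\theta_n^*}(X_j^*)\ge-n^{3/2}(1+\|\hat\theta_n^*\|).$$
Since $g^q>e^{5I}$, the event
$$\mathcal E_n=\big\{E_W(1+\|\hat\theta_n^*\|)^q\ge\tfrac12n^{-3-3q/2}e^{c_1\sqrt n}\big\}$$
satisfies $\Pr(\mathcal E_n\mid X_i=x)\ge1/2$ for all $i\le n$ and $x\in D_n$.

Let $\mathcal N=\sum_i1\{X_i\in D_n\}$ and $m=nP(D_n)$. Then $E[\mathcal N1_{\mathcal E_n}]\ge m/2$ and $E\mathcal N^2\le m+m^2$. The Cauchy–Schwarz inequality gives $\Pr(\mathcal E_n)\ge m/\{4(1+m)\}$. Together with (2.8), this proves (b) with $c'=c_1/2$.

*Step 6: Proof of (c).* Every resample has probability at least $n^{-n}$. Hence
$$q\Lambda_n\le n\log n+\log^+E_W\|\hat\theta_n^*\|^q=n\log n+O_p(1),$$
where we used (2.8). Since $q$ is arbitrary, (c) follows. $\square$

Some condition like (N) is unavoidable. If a resampled criterion is minimized along a whole line, the choice of minimizer can make the moments arbitrarily large. Part (c) shows that (N) exceeds what is necessary for moments of all orders by at most the factor $\log n/\ell_n$. The conclusion of Theorem 2.3 also has to be conditional. Section 3.1 gives an example in which the theorem applies although $E\|T_n^*\|=\infty$ for every $n\ge2$.

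## 3 Applications

### 3.1 Quantile regression

Let $X=(Y,Z)\in\mathbb R\times\mathbb R^d$ and $m_\beta(y,z)=\rho_\tau(y-z'\beta)$, where $\rho_\tau(u)=u(\tau-1\{u\le0\})$ and $0<\tau<1$. The parameter space is $\mathbb R^d$. We require $\hat\beta_n^*$ to be a minimizer lying in the span of the resampled regressors. This is no restriction when they have full rank, and the minimizer of least norm always qualifies.

We center at $\beta_0$, writing $b=\beta-\beta_0$, $u=y-z'\beta_0$ and $U=Y-Z'\beta_0$. Thus $f_b(y,z)=\rho_\tau(u-z'b)-\rho_\tau(u)$ and $T_n^*=\sqrt n(\hat\beta_n^*-\hat\beta_n)$. The conditions are:

**(Q1)** $E\|Z\|^2<\infty$, and $Z\ne0$ almost surely.

**(Q2)** For some $c,R>0$, we have $Pf_b\ge c\|b\|^2$ whenever $\|b\|\le R$.

**(Q3)** $t^d\Pr(0<|\det(Z_1,\dots,Z_d)|<e^{-t})\to0$ as $t\to\infty$.

Condition (Q2) permits misspecification. In a correctly specified model satisfying (Q1), it holds if the conditional density $p(y|z)$ is bounded and continuous in $y$ and $E[p(Z'\beta_0|Z)ZZ']$ is positive definite.

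Under (Q1), condition (Q3) holds if some coordinates of $Z$ are integer valued and the others, if any, have a uniformly bounded conditional joint density given these. Indeed, given the integer coordinates, the determinant is a polynomial with integer coefficients and of degree at most one in each of $N$ continuous variables. If such a polynomial is nonzero, induction on $N$ shows that its modulus is at most $\eta<1$ on a subset of $[-T,T]^N$ of measure at most $C_NT^N\eta^{1/N}$, for $T\ge1$. Taking $T=\eta^{-1/(2N^2)}$ shows that the probability in (Q3) decays exponentially in $t$.

For $z\ne0$, define
$$\Phi_n(z)=\min\Big\{\log n,\ \inf_{v:\,v'z=1}\big(-\log E[n^{-|v'Z|}]\big)\Big\}.$$

**Corollary 3.1** *Under (Q1)–(Q3), the bound $E_W\|T_n^*\|^q=O_p(1)$ holds for some $q>0$ if and only if it holds for all $q>0$, and if and only if*
$$n\Pr\{\log^+|Y|>\epsilon n\Phi_n(Z)\}\to0\qquad\text{for every }\epsilon>0.\tag{3.1}$$
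*Condition (3.1) holds if $E[(1+\|Z\|)\log^+|Y|]<\infty$. If, in addition, the conditional law of $T_n^*$ converges weakly in probability to $N(0,\Sigma)$, then $E_W[T_n^*T_n^{*\prime}]\to\Sigma$ in probability if and only if (3.1) holds.*

Hahn (1995) gives primitive conditions for the distributional convergence.

**Proof:** Put $a=\min(\tau,1-\tau)$. The Lipschitz property and subadditivity of $\rho_\tau$ give
$$|f_b|\le|z'b|,\qquad f_b\ge a|z'b|-|u|.\tag{3.2}$$
Conditions (A1) and (A2) follow from (Q1), (Q2) and Remark 2.4. Each set $\{f_b\ge t\}$ is a Boolean combination of six half-spaces, so (A3) holds.

*Condition (N).* Fix a resample. Put $b=\hat\beta_n^*-\beta_0$, $g=g_n(b)$ and $h_i(t)=f_{tb}(X_i)$ for $0\le t\le1$. For a resampled index $i$, minimality gives $h_i(1)\le ng$, and convexity then gives $h_i(t)\le ng$. Minimality also gives
$$\sum_jW_jh_j(t)\ge\sum_jW_jh_j(1)\ge-ng.$$
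Therefore $|h_i(t)|\le2n^2g$ on $[0,1]$ for every resampled $i$. But $h_i$ is linear on an interval of length at least $1/2$, with slope of modulus at least $a|Z_i'b|$. Hence $|Z_i'b|\le8n^2g/a$.

With probability tending to one, the $Z_i$ span $\mathbb R^d$ and have norms at most $\sqrt n$. Let $\omega_n$ be the least nonzero absolute determinant of $d$ of them. By (Q3) and a union bound, $\log^+(1/\omega_n)=o_p(n)$. Choose a basis of the span of the resampled regressors from among them, and complete it to a basis of $\mathbb R^d$ from the sample. The resulting matrix has least singular value at least $\omega_n(dn)^{-(d-1)/2}$. Since $\hat\beta_n^*$ lies in the span,
$$\|\hat\beta_n^*\|\le\omega_n^{-1}(dn)^{d/2}\max_{i:W_i>0}|Z_i'\hat\beta_n^*|.$$
Thus $\|b\|\le e^{o_p(n)}(1+g)$, uniformly over resamples. For flat resamples this gives $\Lambda_n=o_p(n)$.

*Bounds on $\Phi_n$.* By (Q2) and compactness, $\inf_{\|v\|=1}E\min(1,|v'Z|)>0$. Also $v'z=1$ implies $\|v\|\ge1/\|z\|$. These facts give the lower bound in
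$$c_3\min\{1,\log n/\|z\|\}\le\Phi_n(z)\le E\|Z\|\,\log n/\|z\|,\tag{3.3}$$
for some $c_3>0$. The upper bound follows from Jensen's inequality with $v=z/\|z\|^2$. In particular $\Phi_n(z)\ge c_3/(1+\|z\|)$, so the stated moment condition implies (3.1).

It remains to prove that (T) is equivalent to (3.1). Since $n\Pr(\|Z\|>\sqrt n)\to0$, we need only consider points $x=(y,z)$ with $0<\|z\|\le\sqrt n$. At these points $n\Phi_n(z)\ge c_3\sqrt n$ and $\log^+|u|=\log^+|y|+O(\log n)$.

*(T) implies (3.1).* Suppose that $\log^+|y|>\epsilon n\Phi_n(z)$. For any $v$ with $v'z=1$, take $b=uv$. For large $n$ we have $\|b\|>R$ and $g=-f_b(x)=\rho_\tau(u)\ge a|u|>1$. By (3.2), $f_b^+(X)/g\le|v'Z|/a$. Apply Jensen's inequality and optimize over $v$ to get
$$\Gamma_n(x)\ge\frac{a\log(a|u|)}{n\Phi_n(z)}>\frac{a\epsilon}2.$$

*(3.1) implies (T).* Since $\Phi_n\le\log n$, condition (3.1) and (Q1) give $\Pr(\log|U|>n^{1/4})\le n^{-1/8}$ for large $n$. Let $\|b\|>R$ and $g=-f_b(x)>1$, so that $g\le\min(|u|,|z'b|)$. By (2.5) and (3.3), $I_n(b,g)$ is at least $c_1\sqrt n$, and at least a fixed positive multiple of $n\min\{1,\Phi_n(z)\}$.

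If $g\le e^{n^{1/3}}$, it follows that $\log g/I_n(b,g)\le n^{-1/6}/c_1$. If $g>e^{n^{1/3}}$, put $v=b/(z'b)$. By (3.2), $f_b(X)/g\ge a|v'Z|-|U|/g$. Jensen's inequality then gives
$$P[n^{-f_b^+/g}]\le2E[n^{-a|v'Z|}]+n^{-1/8}\le3e^{-a\Phi_n(z)/8}.$$
Combined with the previous lower bound, this shows that $I_n(b,g)$ is at least a fixed positive multiple of $n\Phi_n(z)$. Hence
$$\Gamma_n(x)\le\frac{n^{-1/6}}{c_1}+\frac{C\log^+|u|}{n\Phi_n(z)},$$
and (T) follows. Theorem 2.3 completes the proof. $\square$

**Corollary 3.2** *Assume (Q1)–(Q3). Suppose that $Z$ is bounded and that its first coordinate equals one. Then (3.1) is equivalent to $\Pr(\log|Y|>t)=o(L(t)/t)$ as $t\to\infty$, where*

(a) $L(t)=\log t$ *if $d=1$;*

(b) $L(t)=\log\log t$ *if $d\ge2$ and the other coordinates have a bounded joint density;*

(c) $L(t)=1$ *if some coordinate of $Z$ has at least two atoms.*

**Proof:** It suffices to show that $\Phi_n(z)\asymp L(n)$ uniformly on the support of $Z$, and then to substitute $t=\epsilon nL(n)$. Case (a) is immediate.

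In case (c), the lower bound is (3.3). Let $Z^{(j)}$ be the coordinate with two atoms, and choose an atom $t_0\ne z^{(j)}$. Taking $v'Z=(Z^{(j)}-t_0)/(z^{(j)}-t_0)$ gives $E[n^{-|v'Z|}]\ge\Pr(Z^{(j)}=t_0)$, which proves the upper bound.

In case (b), choose two bounded intervals at distance $2\eta>0$, each of positive probability for $Z^{(2)}$. Each contains a subinterval of length at most $1/\log n$ whose probability is at least a constant times $1/\log n$. One of these subintervals has an endpoint $t_0$ with $|z^{(2)}-t_0|\ge\eta$. The same choice of $v$, with $j=2$, gives $\Phi_n(z)\le\log\log n+C$.

Conversely, let $\|Z\|\le B$ and $v'z=1$. If the last $d-1$ coordinates of $v$ have norm at most $1/(4B)$, then $v'Z\ge1/2$. Otherwise $v'Z$ has a density bounded by a constant that does not depend on $v$. In both cases $E[n^{-|v'Z|}]\le C/\log n$. $\square$

Thus a response tail that is harmless for the sample median can make the bootstrap variance inconsistent once a covariate is added. In case (c), consistency requires $t\Pr(\log|Y|>t)\to0$, so the logarithmic moment in Corollary 3.1 is close to necessary.

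Finally, let $Z=(1,Z^{(2)})'$ with $Z^{(2)}$ uniform on $[0,1]$, and let $Y$ be standard normal and independent of $Z$. Corollary 3.1 applies and (3.1) holds. A resample supported on the first two observations has slope $(Y_1-Y_2)/(Z_1^{(2)}-Z_2^{(2)})$, which is not integrable. The resample supported on the first observation has $\|\hat\beta_n^*\|\le|Y_1|$. By the triangle inequality, $E\|T_n^*\|=\infty$ for every $n\ge2$. So no unconditional bound of the kind in Kato's theorem can hold for this estimator.

### 3.2 The geometric median

Let $X\in\mathbb R^d$, $\Theta=\mathbb R^d$ and $m_\theta(x)=\|x-\theta\|$, with the population median translated to the origin. Here (N) follows from the tail condition, so it need not be assumed.

**Corollary 3.3** *Suppose that $Pf_\theta\ge c\|\theta\|^2$ near the origin, for some $c>0$. For any measurable choice of minimizers, $E_W\|T_n^*\|^q=O_p(1)$ holds for some $q>0$ if and only if it holds for all $q>0$, and if and only if*
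$$\Pr(\log\|X\|>t)=o(t^{-1}\log t)\qquad\text{as }t\to\infty.\tag{3.4}$$

**Proof:** The loss is convex and 1-Lipschitz, so (A1) and (A2) hold. Condition (A3) follows from
$$\{f_\theta\ge t\}=\{\|x\|+t\le0\}\cup\{\|\theta\|^2-t^2-2x'\theta-2t\|x\|\ge0\},$$
since both sets on the right are defined by functions in a fixed finite-dimensional space.

Taking $\theta=x$ gives $\Gamma_n(x)\ge\log\|x\|/(n\log n)$ for $\|x\|>\max(R,1)$. Thus (T) implies (3.4).

Conversely, assume (3.4). Since $f_\theta(X)\ge\|\theta\|-2\|X\|$, we have
$$P(f_\theta<\|\theta\|/2)\le n^{-1/8}\qquad\text{whenever }\|\theta\|>e^{n^{1/3}}$$
and $n$ is large. Hence $\ell_n\ge(\log n)/8$. Every minimizer lies in the convex hull of the resample, so $\Lambda_n\le\max_i\log^+\|X_i\|=o_p(n\log n)$. This proves (N).

A gain $g=-f_\theta(x)$ is at most $\min(\|x\|,\|\theta\|)$. If $g>e^{n^{1/3}}$, the last display gives $I_n(\theta,g)\ge(n\log n)/9$. Otherwise (2.5) gives $I_n(\theta,g)\ge c_1n$. Therefore
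$$\Gamma_n(x)\le\frac{n^{-2/3}}{c_1}+\frac{9\log^+\|x\|}{n\log n},$$
and (T) follows. Now apply Theorem 2.3. $\square$
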